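# Sliced ReLU attention: contextual expressivity at the parameter-counting depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sliced ReLU attention layers are needed to map $p$ sequences of $n$ tokens in $\mathbb R^d$ exactly to $p$ prescribed target sequences. Vialard and Boufadène gave the upper bound $2p(n+1)-1$, with three heads per layer. We prove that with $H$ heads per layer, $d\ge2$ and $n\ge 2d^2+7d+1$, the optimal depth is
$$\frac{pn}{H(d+3)}+O\big(d^2+d\log(pn)\big).$$
The leading term is exactly the lower bound given by counting parameters, and it is attained for worst-case sources and targets. We also find the exact leading term for every bound on the rank of the value maps. For shorter sequences, the leading terms of our upper and lower bounds differ by a factor $1+2/n$. The networks use the normalized kernel, with no MLP and no additional coordinates.

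## 1 Introduction

Sliced ReLU attention was introduced by Vialard and Boufadène [1] as a quasi-linear alternative to softmax attention. Keys and queries are projected on a line and interact through the ReLU of their difference, so that one sort evaluates a head. The main theorem of [1] states that $2p(n+1)-1$ such layers can map $p$ source sequences of length $n$ to arbitrary targets. It comes with no lower bound, and it does not improve with the dimension $d$. The effect of the dimension and of the number of heads on capacity is left there as a question.

Exact interpolation has mostly been studied for softmax attention. Yun et al. [2] separate contexts with attention and assign outputs with MLPs, and Kajitsuka and Sato [3] show that one head suffices for the separation. Alcalde, Fantuzzi and Zuazua [4] match real-valued targets, viewed as sets, with $2pn+3p$ blocks containing MLPs. They show by a dimension count that their number of parameters is optimal up to a constant factor. Marcotte and Bruna [5] prove exact interpolation without MLPs, even with two frozen blocks, but with no bound on the depth. Gai, Li and Zhang [6] find the optimal depth for a different problem, the representation of polynomial maps by linear attention of unrestricted width. None of these works gives the leading constant of the interpolation depth.

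Our method is closest to the Jacobian approach to memory capacity. A Jacobian of full rank shows that an open set of targets is reachable. To reach all targets, Bubeck et al. [7] and Madden and Thrampoulidis [8] subtract two copies of the network, which loses a factor two. Their inputs are also assumed to be generic. We avoid the loss by choosing base parameters whose outputs are integers. These integers can be erased in logarithmic depth by bit extraction [9], leaving the Jacobian intact. We also borrow three familiar devices: computing ranks by counting with attention [10], freezing a normalization with a dominant term [11], and triangular interpolation with ReLU functions [12].

**Main contributions:** A head with values of rank at most $r$ is described by $N=2d+r(2d+1-r)$ real parameters, and the targets consist of $pnd$ real numbers. We prove that, for long contexts, the optimal depth is $pnd/(HN)$ up to an additive term logarithmic in $pn$. Asymptotically, every parameter therefore stores one real number, including those of the queries and keys. We also reduce the disentanglement step of [1] from $2p-1$ layers to two, and we prove transitivity in dimension one.

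**Perspectives:** For $2\le n\le 2N+d$, a factor $1+2/n$ remains between our leading terms. Like [1], we use exact real arithmetic and do not bound the weights. We do not treat centered values or nonlinear slicing maps.

## 2 Model

We write $x^h$ for the $h$-th coordinate of $x\in\mathbb R^d$, $e_1,\dots,e_d$ for the canonical basis, $\mathbf 1=\sum_h e_h$, $|\cdot|$ for the sup norm, and $t_+=\operatorname{ReLU}(t)$. Sequences are indexed by $0\le s<p$ and positions by $0\le i<n$. A *configuration* is a list $(x_{s,i})$ of $p$ sequences.

### 2.1 Sliced ReLU attention

We use the normalized head of [1, Eq. (2)]. As in the proof of the main theorem of [1], the slicing map is linear and the query, key and value maps are affine. On a sequence $\mathbf x$, a head computes
$$\mathcal A(x_i,\mathbf x)=\sum_{j}\frac{(q(x_i)-k(x_j))_+}{\sum_l|q(x_i)-k(x_l)|}\,V(x_j),\tag{1}$$
where $q,k:\mathbb R^d\to\mathbb R$ and $V:\mathbb R^d\to\mathbb R^d$ are affine. We set the output to zero if the denominator vanishes. Our constructions do not use this convention.

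The output matrix is absorbed in $V$. The *rank* of $V$ is the dimension of the linear span of its image. We require it to be at most a given $r\in\{1,\dots,d\}$, so $r=d$ is the unrestricted model. A *layer* is a residual update
$$x_i\mapsto x_i+\sum_{h=1}^H\mathcal A_h(x_i,\mathbf x),$$
applied with the same parameters to every sequence. Unused heads have $q=1$, $k=0$ and $V=0$. The class of layers is invariant under linear changes of coordinates.

### 2.2 Counting parameters

Throughout the paper,
$$N=2d+r(2d+1-r),\qquad\text{so that}\qquad 4d\le N\le d(d+3).$$

**Proposition 2.1.** *If $LHN<pnd$, the set of configurations reachable in $L$ layers from any given source has Lebesgue measure zero.*

*Proof.* The score $q(x)-k(y)$ has $2d+1$ coefficients, and (1) is unchanged when they are multiplied by a positive number. A zero score gives the same head as $V=0$. We may therefore take the score in a sphere of dimension $2d$. The map $V$ is a $d\times(d+1)$ matrix of rank at most $r$, and these matrices form an algebraic set of dimension $r(2d+1-r)$.

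The reachable set is thus the image of a semialgebraic set of dimension $LHN$ under a semialgebraic map. Such maps do not increase dimension [13, Theorem 2.8.8]. ∎

### 2.3 Step heads

If $k=0$ and $q$ vanishes at no token, then (1) reduces to
$$\mathcal A(x_i,\mathbf x)=1_{\{q(x_i)>0\}}\,V(\bar x),\tag{2}$$
where $\bar x$ is the mean of the sequence. We call this a *step head*. For constant $V$, it translates the tokens of a half-space and fixes the others.

## 3 Expressivity of ReLU attention at optimal depth

### 3.1 The optimal depth for sequence-to-sequence mapping

**Definition 3.1 (Interpolation depth).** A source configuration is *admissible* if the tokens of each sequence are pairwise distinct and no two sequences have the same set of tokens. The *interpolation depth* $L^*=L^*(p,n,d,r,H)$ is the least $L$ such that every admissible source can be mapped to every target configuration by $L$ layers.

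By permutation equivariance, both conditions on the source are necessary for reaching all targets. The second is implicit in [1]. No condition is placed on the targets.

**Theorem 3.2 (ReLU attention attains the parameter count).** *Let $d,n\ge2$, $p,H\ge1$ and $1\le r\le d$. Put $E=d^2+d\log(pn)$. There is an absolute constant $C$ such that:*

*(i) if $n\ge 2N+d+1$, then*
$$\frac{pnd}{HN}\le L^*\le\frac{pnd}{HN}+CE;$$

*(ii) for every $n\ge2$,*
$$\frac{pnd}{HN}\le L^*\le\frac{p(n+2)d}{HN}+CdE.$$

The setting of [1] is $H=3$ and $r=d$. For long contexts, the bound $2p(n+1)-1$ is then replaced by $pn/(3d+9)+O(E)$, and the coefficient $1/(3d+9)$ cannot be lowered. The proof in [1] is carried out for the unnormalized kernel. Since the denominator in (1) varies from token to token while $V$ is shared, we keep the normalization throughout.

The first step is the following disentanglement lemma, proved in Appendix A.

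**Lemma 3.3 (Disentanglement in two layers).** *Suppose that the first coordinate is injective on the set of all tokens of an admissible source. One head produces a configuration in which this coordinate is injective on each sequence and has a different mean on each sequence. A second layer with one head then translates the sequences so that their first coordinates lie in disjoint intervals.*

*Sketch of proof of Theorem 3.2.* The lower bounds are Proposition 2.1. The upper bounds are proved in full in Appendix B.

First, we work up to large dilations. It then suffices to build a smooth family of outputs that passes through the zero configuration with a surjective differential.

Second, we use a few tokens of each sequence as anchors. A head then acts on the other tokens as a linear spline with $d+1$ free knots. We exhibit $N$ integer points at which $d$ such heads have an invertible $dN\times dN$ Jacobian and integer outputs. Tokens that carry integer labels can be moved to translated copies of these points in $O(E)$ layers. The positions and the integer outputs can be erased at the same cost.

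Finally, we produce the labels. Seven layers compute the rank of every token within its sequence. Numbering the sequences takes about $p/(d+1)$ further heads, which accounts for the extra term in (ii). For long contexts, the heads that number the sequences also store data at the full rate, which gives (i).

### 3.2 Heads, dimension and small instances

With the usual choice $r=d/H$, Theorem 3.2(i) shows that each layer asymptotically fits
$$HN/d=2d+2H+1-d/H$$
tokens. This number grows from $d+3$ for one head to $4d$ for $d$ heads.

The next bound has no hidden constant and also covers $d=1$. For $H=3$ it is at most $2pn+1$, so it never exceeds the bound of [1].

**Proposition 3.4.** *For all $p,n,d,H\ge1$ and $1\le r\le d$,*
$$L^*\le 2+\lceil pn/H\rceil+\lceil\log_{H+1}(pn)\rceil .$$

## References

[1] F.-X. Vialard, S. Boufadène. Sliced ReLU attention: Quasi-linear contextual expressivity via sorting. arXiv:2512.11411, 2025.

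[2] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

[3] T. Kajitsuka, I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.

[4] A. Alcalde, G. Fantuzzi, E. Zuazua. Exact sequence interpolation with Transformers. Math. Found. Mach. Learn. 2, 2026. arXiv:2502.02270.

[5] S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

[6] K. Gai, X. Li, S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

[7] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

[8] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

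[9] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation 10, 1998.

[10] G. Weiss, Y. Goldberg, E. Yahav. Thinking like Transformers. ICML, 2021.

[11] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, D. Papailiopoulos. Looped Transformers as programmable computers. ICML, 2023.

[12] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

[13] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Proofs of Lemma 3.3 and Proposition 3.4

In both appendices we fix an admissible source. After a linear change of coordinates, the first coordinate is injective on the finite set of its tokens.

*Proof of Lemma 3.3.* Let $t_i$ be the first coordinates of one sequence, with mean $\bar t$ and variance $\sigma^2$. Take $q(x)=x^1+\lambda$, $k(x)=x^1$ and $V(x)=x^1e_1$. For large $\lambda$ all scores are positive, and $t_i$ becomes
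$$t_i+\sum_j\frac{\lambda+t_i-t_j}{n(\lambda+t_i-\bar t)}\,t_j=t_i+\bar t-\frac{\sigma^2}{\lambda+t_i-\bar t}.$$
This preserves the strict order of the $t_i$. The new mean is
$$c(\lambda)=2\bar t-\frac{\sigma^2}{n}\sum_i\frac1{\lambda+t_i-\bar t}.$$
The rational function $c$ determines the set $\{t_i\}$. Indeed, its value at infinity gives $\bar t$, which suffices if $n=1$. If $n\ge2$, then $\sigma>0$ and the poles of $c$ are the numbers $\bar t-t_i$.

Different sequences therefore give different rational functions. Their values are pairwise distinct for all large $\lambda$. For the second layer, use the step head $q=1$, $V(x)=\Lambda x^1e_1$ with $\Lambda$ large. ∎

*Proof of Proposition 3.4.* Apply Lemma 3.3. List the resulting tokens as $x_0,\dots,x_{pn-1}$ by strictly increasing first coordinate, and let $y_\ell$ be the target of $x_\ell$. Define vectors $\Delta_\ell$ by
$$\Delta_0+\dots+\Delta_\ell=y_\ell+\ell Se_1-x_\ell.$$
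Take $S>2\max_\ell|y_\ell|$ large enough that $\Delta_\ell^1>0$ for all $\ell\ge1$.

Translating the tokens of index at least $\ell$ by $\Delta_\ell$ preserves their order. Each of these translations is thus a step head, and any $H$ of them can share a layer. After $\lceil pn/H\rceil$ layers, token $\ell$ is at $y_\ell+\ell Se_1$.

We now erase the digits of $\ell$ in base $H+1$, starting from the highest. For the digit of weight $B$, one layer uses the $H$ conditions $x^1>S(aB-\frac12)$, $1\le a\le H$. Each of its heads subtracts $SBe_1$. ∎

## B Proof of Theorem 3.2

From now on $d,n\ge2$. We will show that every target is reachable, so we may renumber the sequences and the tokens within each sequence. In layer counts, $O(\cdot)$ hides absolute constants. In error terms, the constants may depend on everything except the parameter that tends to infinity.

### B.1 Families and their cost

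Let $\mathcal R_L$ be the set of configurations reachable from the source in at most $L$ layers. A *family* is a continuous map $\vartheta\mapsto F(\vartheta)$ from a compact neighborhood $U$ of $0$ in a Euclidean space to the space of configurations. A single configuration is a constant family.

We say that $F$ *has cost $L$* if there are families $F_k\to F$, uniformly on $U$, and numbers $\lambda_k\to+\infty$ such that
$$\lambda_kF_k(U)\subset\mathcal R_L .$$
This property is preserved by uniform limits, by multiplication by a positive number, by shrinking $U$, and by adding unused parameters.

**Lemma B.1.** *Let $F$ have cost $L$.*

*(a) Let $G_\vartheta$ be a layer whose parameters are continuous in $\vartheta$ and whose denominators do not vanish at $F(\vartheta)$. Then $G_\vartheta(F(\vartheta))$ has cost $L+1$.*

*(b) If $F$ is smooth near $0$, $F(0)=0$, and the differential of $F$ at $0$ is onto, then $\mathcal R_L$ contains every configuration.*

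*Proof.* (a) By compactness, $G_\vartheta(F_k(\vartheta))$ is continuous for large $k$ and converges uniformly to $G_\vartheta(F(\vartheta))$. The map $X\mapsto\lambda_kG_\vartheta(X/\lambda_k)$ is a layer, so $\lambda_kG_\vartheta(F_k(\vartheta))\in\mathcal R_{L+1}$.

(b) The map $F$ has a continuous right inverse $\sigma$ on a closed ball $B_\rho$ centered at $0$. For large $k$ we have $|F_k-F|\le\rho/2$. For $|Y|\le\rho/2$, the map $X\mapsto Y+X-F_k(\sigma(X))$ then sends $B_\rho$ into itself. By Brouwer's theorem it has a fixed point, so $Y\in F_k(U)$. Hence $\mathcal R_L$ contains $\lambda_kB_{\rho/2}$ for all large $k$. ∎

We use (a) below without further mention.

### B.2 Integer labels

**Lemma B.2 (Ranks).** *Let $Z$ be a configuration that lies in $\mathcal R_L$ or has cost $L$. Let $t$ be a linear form that is injective on each sequence of $Z$. Let $e\in\ker t\setminus\{0\}$, and let $A$ be an affine map of rank one. After renumbering the tokens, the configuration $(A(\bar z_s)+ie)_{s,i}$ has cost $L+7$.*

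*Proof.* Number each sequence so that the values of $t$ satisfy $t_1<\dots<t_{n-1}<t_0$. Let $\delta>0$ be smaller than all these gaps, and choose $e'$ with $t(e')=1$. Apply the following seven heads, one per layer.

1. A step head adds $A(\bar z_s)$ to every token. Differences within a sequence are unchanged.
2. The head $q=k=t$, $V=\Lambda e$ adds $\Lambda g_{s,i}e$, where $g_{s,0}=1$ and $g_{s,i}<1$ for $i\ge1$. For large $\Lambda$, one hyperplane separates the tokens at position $0$ from all others.
3. A step head translates the tokens at position $0$ by $Se'$.
4. Apply the head $q=t+\delta$, $k=t$, $V=Se/\delta$.
5. Apply the head $q=k=t$, $V=-Se/\delta$.
6. A step head with a threshold on $t$ undoes step 3. This is possible for large $S$.
7. The head $q=k=t$, $V=-\Lambda e$ undoes step 2, since the values of $t$ have been restored.

At position $0$, the weights sum to one in both steps 4 and 5, so these steps cancel. At position $i\ge1$, both denominators are $S+O(1)$. The two sums of numerators are bounded and differ by $i\delta$.

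As $S\to\infty$, the output therefore tends to $(z_{s,i}+A(\bar z_s)+ie)$. Apply this with $\lambda A$ and $\lambda e$ in place of $A$ and $e$, divide by $\lambda$, and let $\lambda\to\infty$. ∎

Use the first head of Lemma 3.3, and then Lemma B.2 with $t(x)=x^1$, $e=e_2$ and $A(x)=(\frac18+\varepsilon x^1)e_1$ for a small $\varepsilon>0$. After renumbering, we obtain at cost $8$ the configuration
$$(c_se_1+ie_2)_{s,i},\qquad 0<c_0<\dots<c_{p-1}<\tfrac14 .\tag{3}$$
We have no control on the gaps between the numbers $c_s$.

**Lemma B.3 (Loading and erasing).**

*(a) Let $K\le pn$ and $w:\{0,\dots,K-1\}\to\mathbb R^d$. Suppose that the domain splits into $J$ intervals with integer periods $\pi_1,\dots,\pi_J\ge1$, in the sense that $w(\ell+\pi_j)-w(\ell)$ is constant when $\ell$ and $\ell+\pi_j$ lie in the $j$-th interval. For every $e\neq0$, a composition of $O(J\log(pn)+\sum_j\pi_j)$ step heads maps*
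$$\ell e+z\mapsto w(\ell)+z\qquad\text{for all }0\le\ell<K\text{ and }|z|\le|e|/4.$$

*(b) For $R>0$ and an integer $B\ge1$, a composition of $O(d\log(2B))$ step heads maps $Ru+z\mapsto z$ for all $u\in\mathbb Z^d$ with $|u|\le B$ and all $|z|\le R/3$.*

*Proof.* (b) First add $RB\mathbf 1$. For each coordinate $h$, and for $b$ decreasing from $\lfloor\log_2(2B)\rfloor$ to $0$, subtract $R2^be_h$ from the tokens with $x^h>R(2^b-\frac12)$.

(a) Choose a linear form $\phi$ of norm $1/|e|$ with $\phi(e)=1$, and a nonzero $e'\in\ker\phi$. For $b$ decreasing from $\lfloor\log_2K\rfloor$ to $0$, add $2^b(e'-e)$ to the tokens with $\phi(x)>2^b-\frac12$. This gives $\ell e'+z$.

Regard the integer multiplying $e'$ as a counter. We use operations of the following kind: for all tokens whose counter is at least a given integer, lower the counter by a given amount and add a given vector. The added vectors will not depend on $e'$. If $e'$ is long enough, each operation is therefore a step head. Its query is a linear form of norm $1/|e'|$ equal to $1$ at $e'$, minus a half-integer.

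Treat the intervals from last to first. Let the current one start at $\ell_0$, with period $\pi$ and increment $\Delta$ (take $\Delta=0$ if its length is at most $\pi$).

- For $b$ decreasing from $\lfloor\log_2K\rfloor$ to $0$, lower by $2^b\pi$ the counters that are at least $\ell_0+2^b\pi$, and add $2^b\Delta$. The counters of this interval now lie in $[\ell_0,\ell_0+\pi)$.
- For each such value $\ell$ in the interval, in decreasing order, lower the counter from $\ell$ to $-1$ and add $w(\ell)$.

After the last of these operations, add $e'$ to all tokens. ∎

We refer to (a) as *loading* $w$. We will always have $J=O(d)$ and $\sum_j\pi_j=O(d^2)$, so loading costs $O(E)$ layers.

### B.3 Anchors and splines

Split the tokens into *anchors* and *ordinary* tokens, with the same number $m\ge1$ of ordinary tokens in every sequence. A *cross head* consists of a linear form $\omega$, an affine form $\kappa$ and an affine map $v$ of rank at most $r$, such that $\omega(\mathbf 1)\ge0$ and $\kappa(\mathbf 1)\ge\kappa(0)$. It fixes the anchors. To an ordinary token $x$ it adds
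$$\sum_y(\omega(x)-\kappa(y))_+\,v(y),$$
where $y$ runs over the anchors of the same sequence.

**Lemma B.4 (Removing the normalization).** *Let $F$ have cost $L$, and suppose that a fixed hyperplane strictly separates its anchors from its ordinary tokens. Apply $L'$ layers of at most $H$ cross heads each, with parameters continuous in $\vartheta$. The resulting family has cost $L+L'+2$.*

*Proof.* By adding $\varepsilon x^1$ to $\omega$ and $\kappa$ and letting $\varepsilon\to0$ at the end, we may assume that $\omega(\mathbf 1)$ and $\eta=\kappa(\mathbf 1)-\kappa(0)$ are bounded below by a positive number.

Translate the anchors by $-S\mathbf 1$ with a step head. Replace each cross head by the head (1) with
$$q=\omega,\qquad k(x)=\kappa(x+S\mathbf 1),\qquad V(x)=m\eta S\,v(x+S\mathbf 1).$$
Suppose that the ordinary tokens are bounded as $S\to\infty$. Their keys are $\eta S+O(1)$. A translated anchor $y-S\mathbf 1$ has key $\kappa(y)$ and query $-\omega(\mathbf 1)S+O(1)$.

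For large $S$, the query of an anchor lies below all keys, so the anchor does not move. An ordinary token gives nonzero weight only to anchors, and its denominator is $m\eta S+O(1)$. Its update is thus that of the cross head, up to $O(1/S)$.

By induction over the layers, the ordinary tokens stay bounded and the total error is $O(1/S)$, uniformly in $\vartheta$. A last step head moves the anchors back. Let $S\to\infty$. ∎

Fix the simplex with vertices $a_0=-3\cdot\mathbf 1$ and $a_j=a_0+e_j$, $1\le j\le d$. A *spline* is a map
$$x\mapsto\sum_{j=0}^d(\omega(x)-\kappa_j)_+\,v_j,\tag{4}$$
where $\omega$ is linear with $\omega(\mathbf 1)>0$, the *knots* $\kappa_j$ increase with $j$, and the $v_j$ span at most $r$ dimensions.

Let $\kappa$ and $v$ be the affine maps with $\kappa(a_j)=\kappa_j$ and $v(a_j)=v_j$. They define a cross head, because $\kappa(\mathbf 1)-\kappa(0)=\sum_{j\ge1}(\kappa_j-\kappa_0)>0$. If the anchors of a sequence sit at distinct vertices, this head computes the terms of (4) whose vertex is occupied.

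**Writing at scale $R$.** Suppose that every token has the form $Ru+z$, where the *site* $u$ is fixed and $z$ is bounded independently of $R$. Suppose also that the anchors of each sequence have distinct vertices as sites. Given $K$ splines, precompose the maps $\omega,\kappa,v$ of their cross heads with $x\mapsto x/R$, and apply these heads in $\lceil K/H\rceil$ layers.

Every update is $O(1)$, so $x/R=u+O(1/R)$ throughout. An ordinary token therefore becomes
$$Ru+z+f+O(1/R),\tag{5}$$
where $f$ is the sum of the $K$ splines at $u$, restricted to the occupied vertices. The error is uniform over compact sets of parameters.

### B.4 A block with an invertible Jacobian

Put $T=2d+1$ and $D=(d+1)T$. Consider the sum of $d$ splines
$$\Phi_\vartheta(x)=\sum_{h=1}^d\sum_{j=0}^d(\omega_h(x)-\kappa_{j,h})_+\,v_{j,h},$$
parametrized as follows, with the indices of the basis vectors taken modulo $d$.

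- We set $\omega_h(x)=x^h+\sum_{l\ne h}\omega_{h,l}x^l$, with base values $\omega_{h,l}=0$.
- The knots are free, with base values $\kappa_{j,h}=jT$.
- For $j<r$, the vector $v_{j,h}$ is free, with base value $e_{h+j}$.
- For $j\ge r$, we set $v_{j,h}=\sum_{l=0}^{r-1}\beta_{j,l,h}v_{l,h}$. The base values are $\beta_{j,0,h}=1$ and $\beta_{j,l,h}=0$ for $l\ge1$, which give $v_{j,h}=e_h$.

Each spline has $(d-1)+(d+1)+rd+r(d+1-r)=N$ parameters. The vector $\vartheta\in\mathbb R^{dN}$ lists their deviations from the base values.

Next we choose the evaluation points. Let $\nu$ be a prime with $d<\nu\le2d$. Set $\mu_0=0$. For $1\le l\le d$, let $\mu_l\in\{0,\dots,\nu-1\}^d$ have $h$-th coordinate congruent to $h^{l-1}$ modulo $\nu$. Put $r_j=d$ for $1\le j<r$ and $r_j=r$ for $r\le j\le d$. Define
$$C_0=\{\mathbf 1+e_l,\ \mathbf 1-2e_l:1\le l\le d\},\qquad C_j=\{\mathbf 1+\mu_l:0\le l\le r_j\}\quad(1\le j\le d).$$
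The *block* $P$ is the union of the sets $jT\mathbf 1+C_j$, whose points are said to have *type* $j$. It consists of
$$2d+(r-1)(d+1)+(d+1-r)(r+1)=N$$
integer points, with coordinates in $[-1,D-1]$. We fix an enumeration of $P$.

A *chain* is given by finitely many offsets $0\le\alpha_0<\alpha_1<\cdots$ with gaps at least $D$, and by signs $\varepsilon_b=\pm1$. Its points are those of the blocks $P+\alpha_b\mathbf 1$. Its function is
$$x\mapsto\sum_b\varepsilon_b\Phi_{\vartheta_b}(x-\alpha_b\mathbf 1).$$
For small parameters, this is a sum of $d$ splines per block, and it vanishes at $-\mathbf 1$.

**Lemma B.5 (No parameter is redundant).** *The map from $(\vartheta_b)_b$ to the values of the chain function at the points of the chain is smooth near $0$, and its differential at $0$ is invertible. The same holds if, at each point of type $j$, only the terms of index $j$ are kept.*

*Proof.* Every $\tau\in C_j$ has nonzero coordinates and satisfies $|\tau|<T$. Together with the gaps between offsets, this shows that no ReLU is evaluated at $0$ for the base parameters. Smoothness follows.

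Order the pairs $(b,j)$ lexicographically. To $(b,j)$ we attach the points of type $j$ in block $b$. We also attach the following parameters of that block: the knots $\kappa_{j,h}$, the vectors $v_{j,h}$ if $j<r$, the coefficients $\beta_{j,l,h}$ if $j\ge r$, and the $\omega_{h,l}$ if $j=0$.

These parameters enter only the terms of block $b$ with index at least $j$. For small parameters, those terms vanish at all earlier points. The Jacobian is therefore block triangular. Its diagonal block $(b,j)$ involves only the terms of index $j$, so it is the same in both versions of the lemma.

In this diagonal block, every column is a scalar function of $\tau\in C_j$ times a basis vector. We can thus treat each output coordinate $g$ separately.

*Case $j\ge1$.* Up to signs, the functions multiplying $e_g$ are the constant $1$, which comes from one knot, and $r_j$ distinct coordinates $\tau^h$. These are all coordinates if $j<r$, and those with $h\in\{g,g-1,\dots,g-r+1\}$ modulo $d$ if $j\ge r$. After subtracting the row of $\tau=\mathbf 1$ from the others, the determinant becomes $\pm\det(\mu_l^h)$, with $1\le l\le r_j$. Modulo $\nu$, this is a Vandermonde determinant with distinct nodes. It is therefore nonzero.

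*Case $j=0$.* Let $\chi=1_{\{\tau^g>0\}}$. Up to signs, the $2d$ functions multiplying $e_g$ are $\chi$, the $(\tau^h)_+$ for all $h$, and the $\chi\tau^h$ for $h\neq g$. Since $(\tau^g)_+=\chi\tau^g$, an invertible change of coefficients writes any linear combination of them as
$$\chi A(\tau)+\sum_{h\ne g}\gamma_h\big((\tau^h)_+-\chi\tau^h\big),$$
with $A$ affine. Suppose that this vanishes on $C_0$.

- The points $\mathbf 1+e_l$ give $A(\mathbf 1+e_l)=0$ for all $l$. Hence $A(\tau)=\gamma\,(d+1-\sum_h\tau^h)$ for some $\gamma$.
- The point $\mathbf 1-2e_l$, for $l\ne g$, gives $3\gamma+\gamma_l=0$.
- The point $\mathbf 1-2e_g$ gives $\sum_{h\ne g}\gamma_h=0$.

Thus $(d-1)\gamma=0$, and all coefficients vanish. ∎

### B.5 Storing data in labeled tokens

Give token $(s,i)$ the label $\ell=ip+s$. A family is *standard* if its tokens are
$$\ell e+z_\ell(\vartheta),$$
with $e\ne0$, $z$ smooth and $z(0)=0$. It *controls* a set $I$ of positions if the differential of $(z_{ip+s})_{i\in I,\,0\le s<p}$ at $0$ is onto.

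**Lemma B.6.** *Suppose that a standard family of cost $L$ controls $I$. Let $W$ be an interval of positions disjoint from $I$, with $|W|\le n-d-1$ or $|W|=1$. Then a standard family of cost $L+p|W|d/(HN)+O(E)$ controls $I\cup W$.*

*Proof.* Take a chain of $\lceil p|W|/N\rceil$ blocks, with offsets $\alpha_b=bD$, positive signs and new parameters $\vartheta'$. The tokens with position in $W$ have consecutive labels. Give them the successive points of the chain as sites $u_\ell$.

If $|W|\le n-d-1$, choose $d+1$ positions outside $W$ as anchors, with sites $a_0,\dots,a_d$. Otherwise $|W|=1$, and we choose a single other position as anchor. Its site in sequence $s$ is $a_j$, where $j$ is the type of the chain point assigned to that sequence. All remaining tokens have site $-\mathbf 1$.

Shrink the parameter domain, put $e'=e_1/(4pn)$, and load
$$w(\ell)=Ru_\ell+\ell e'.$$
The domain of $w$ splits into $O(d)$ intervals. At most two have period $N$, and the others have period $1$. The cost is thus $O(E)$. For large $R$, the hyperplane $x^1=-3R/2$ separates the anchors from the ordinary tokens.

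Write the chain at scale $R$. This uses at most $p|W|d/N+d$ cross heads, and Lemma B.4 applies. By (5), token $\ell$ becomes
$$Ru_\ell+f_\ell(0)+\Big[\ell e'+z_\ell(\vartheta)+f_\ell(\vartheta')-f_\ell(0)+O(1/R)\Big],$$
where $f_\ell=0$ at positions outside $W$.

The vectors $u_\ell$ and $f_\ell(0)$ have integer entries of size $(pnd)^{O(1)}$. On a small parameter domain, chosen independently of $R$, the bracket has norm at most $1/3$ for all large $R$. Lemma B.3(b), used at scale $R$ and then at scale $1$, erases the first two terms in $O(E)$ layers. Letting $R\to\infty$ gives the standard family
$$\ell e'+z_\ell(\vartheta)+f_\ell(\vartheta')-f_\ell(0).$$

At positions in $I$, this family does not depend on $\vartheta'$, and its differential in $\vartheta$ is onto. At positions in $W$, its differential in $\vartheta'$ is onto by Lemma B.5. Hence it controls $I\cup W$. ∎

### B.6 Numbering the sequences

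We must still pass from (3) to a standard family. The first construction works for every length.

**Lemma B.7.** *Some constant standard family has cost $p/(H(d+1))+O(E)$.*

*Proof.* Let $G=\lceil p/(d+1)\rceil$ and $j(s)=\lfloor s/G\rfloor\in\{0,\dots,d\}$. Starting from (3), at most $d$ step heads with thresholds on $x^1$ give $c_se_1+(j(s)n+i)e_2$.

Load $w(jn)=a_j/\varepsilon$ and $w(jn+i)=ie_2/\varepsilon$ for $1\le i<n$, and then multiply by $\varepsilon$. Position $0$ is now at $a_{j(s)}+\varepsilon c_se_1$, and we use it as the anchor. The ordinary tokens are at $ie_2+\varepsilon c_se_1$. The cross head $\omega(x)=x^1$, $\kappa=0$, $v=e_1/\varepsilon$ adds $c_se_1$ to them. Letting $\varepsilon\to0$ gives, at cost $O(E)$, anchors $a_{j(s)}$ and ordinary tokens $c_se_1+ie_2$.

Choose increasing numbers $\gamma_s$, $0\le s<(d+1)G$, with $c_{s-1}<\gamma_s<c_s$ for $s<p$, where $c_{-1}=0$. For $0\le b<G$, apply the spline with
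$$\omega(x)=x^1,\qquad\kappa_j=\gamma_{jG+b},\qquad v_j=\beta_{jG+b}\,e_2,$$
where $\beta_s=0$ for $s\ge p$. These cross heads change neither the anchors nor the first coordinates, so their effects add. The ordinary tokens of sequence $s$ move by
$$\sum_{s'\le s,\ j(s')=j(s)}(c_s-\gamma_{s'})\,\beta_{s'}e_2 .$$
This system is triangular with a nonzero diagonal. We can therefore choose the $\beta_s$ so that $\langle\bar x_s,e_2\rangle=s$ for every $s$.

The tokens of each sequence are still distinct. Choose a linear form $t$ that is injective on each sequence, and a nonzero $e\in\ker t$. Lemma B.2, with the vector $pe$ and $A(x)=\langle x,e_2\rangle e$, gives the configuration $((ip+s)e)_{s,i}$. ∎

For long contexts, the heads that do the numbering can also store data.

**Lemma B.8.** *If $n\ge2N+d+1$, a standard family of cost $2pd/H+O(E)$ controls the positions $0,\dots,2N-1$.*

*Proof.* Let $u_0,\dots,u_{2N-1}$ be the points of $P$ and $P+D\mathbf 1$. The next $d+1$ positions are anchors, with sites $a_0,\dots,a_d$. Put $u_i=-\mathbf 1$ for the remaining positions. Each sequence has $m=n-d-1$ ordinary tokens.

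Starting from (3), load $w(i)=Ru_i+i\Gamma e_2$, where $\Gamma$ is fixed below independently of $R$. The tokens become
$$Ru_i+i\Gamma e_2+c_se_1.$$
For large $R$, the hyperplane $x^1=-3R/2$ separates the anchors from the ordinary tokens.

*Writing.* The first coordinates of the anchors of sequence $s$ sum to $(d+1)c_s$ plus a number independent of $s$. For any vector $\xi$, a cross head with $\omega=0$, $\kappa=-1$ and $v$ of rank one can thus add exactly $c_s\xi$ to the ordinary tokens.

Choose $\Lambda>0$ with $\Lambda(c_{s+1}-c_s)\ge2D$ for all $s$. Consider the chain that has, for each $s$, a positive block at offset $\Lambda c_s$ and a negative block at offset $\Lambda c_s+D$. Apply the following cross heads.

1. Add $c_sR\Lambda\mathbf 1$. The site of the ordinary token $(s,i)$ becomes $u_i+\Lambda c_s\mathbf 1$.
2. Write the chain at scale $R$, using $2pd$ heads.
3. Add $-c_s(R\Lambda\mathbf 1+e_1)$.

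The anchors do not move, so steps 1 and 3 are exact. By (5), an ordinary token ends at
$$Ru_i+i\Gamma e_2+f_{s,i}(\vartheta)+O(1/R),$$
where $f_{s,i}$ is the chain function at $u_i+\Lambda c_s\mathbf 1$.

*The base output.* At this site, all terms from blocks of later sequences are inactive, and all terms from blocks of earlier sequences are active. No ReLU is evaluated at $0$, so $f_{s,i}$ is smooth near $\vartheta=0$. At $\vartheta=0$, the two blocks of any earlier sequence contribute
$$D\sum_{j,h}v_{j,h}=D(d+1)\mathbf 1=:e,$$
regardless of the numbers $c_s$. The two blocks of sequence $s$ contribute a vector $b_i$ that depends only on $i$ and vanishes for $i\ge2N$. Hence
$$f_{s,i}(0)=se+b_i .$$
Set $b_i=0$ for the anchors too, and fix $\Gamma=4(p|e|+\max_i|b_i|+1)$.

*Updating the anchors.* The mean of sequence $s$ is now
$$\bar x_s=y_R+\frac mn\,se+\frac{d+1}{n}\,c_se_1+\delta_s(\vartheta)+O(1/R).$$
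Here $y_R$ depends on neither $s$ nor $\vartheta$. The map $\delta_s$ is smooth, independent of $R$, and zero at $0$.

Since $d\ge2$, there are linear forms $\phi,\psi$ with $\phi(e)=\psi(e_1)=1$ and $\phi(e_1)=\psi(e)=0$. By (2), two successive step heads with the condition $x^1<-3R/2$ add to the anchors
$$\frac nm\,\phi(\bar x_s-y_R)\,e\qquad\text{and}\qquad-\frac n{d+1}\,\psi(\bar x_s-y_R)\,e_1 .$$
The first does not change $\psi(\bar x_s)$. Together they add $se-c_se_1$, up to $O(1/R)$ and a smooth term that vanishes at $\vartheta=0$.

Erase $Ru_i$ by Lemma B.3(b), and let $R\to\infty$. All tokens now have the form
$$i\Gamma e_2+se+b_i+z_{s,i}(\vartheta),\qquad z(0)=0,$$
with $z$ smooth and $z_{s,i}=f_{s,i}-f_{s,i}(0)$ for $i<2N$. Shrink the parameter domain so that $|z|\le1$. Loading $w(i)=ipe-b_i$, with label vector $\Gamma e_2$, gives the standard family $(ip+s)e+z_{s,i}(\vartheta)$.

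The sites used for the positions $i<2N$ were exactly the points of the chain. By Lemma B.5, these positions are controlled. ∎

### B.7 Conclusion

*Proof of Theorem 3.2.* The lower bounds follow from Proposition 2.1.

For (i), apply Lemma B.8 and then Lemma B.6 with $W=\{2N,\dots,n-1\}$. This is allowed because $2N\ge d+1$. We obtain a standard family that controls all positions, at cost
$$\frac{2pd}{H}+\frac{p(n-2N)d}{HN}+O(E)=\frac{pnd}{HN}+O(E).$$

For (ii), start from Lemma B.7. If $n\ge2d+2$, split the positions into two intervals of length at most $\lceil n/2\rceil\le n-d-1$. Otherwise split them into at most $2d+1$ singletons. Applying Lemma B.6 to each part gives a standard family that controls all positions, at cost
$$\frac{p}{H(d+1)}+\frac{pnd}{HN}+O(dE)\le\frac{p(n+2)d}{HN}+O(dE).$$
Here we used $N\le2d(d+1)$.

In both cases, shrink the parameter domain and load $w=0$, at a further cost $O(E)$. The remaining family is $(z_\ell(\vartheta))_\ell$. It vanishes at $0$, and its differential there is onto. By Lemma B.1(b), every target configuration is reached exactly within the stated depth. ∎
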